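\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{framed}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Hessian damping versus Tikhonov regularization:\\ exact conditions for convergence to the minimal norm solution in nonsmooth convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a second order dynamical system driven by the Moreau envelope of a nonsmooth convex function on a Hilbert space. It contains viscous damping, Hessian damping, time scaling and Tikhonov regularization, all four depending on time. For non-oscillating coefficients and sufficient viscous damping, we give necessary and sufficient conditions for all trajectories to converge strongly to the minimal norm solution $x^*$, whatever the objective. Fast rates for the values hold under the same conditions. We also characterize the weaker property $\liminf_{t\to+\infty}\|x(t)-x^*\|=0$. The two characterizations differ. Whenever only the weaker one holds, there is a Lipschitz objective on the plane for which no trajectory converges. Still stronger Hessian damping overrides the Tikhonov term and selects exposed faces of the solution set. As an application we settle a conjecture of Csetnek and Karapetyants: the time scaling may decay, but the limiting order is $1/t$ and not the conjectured $1/t^2$.
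\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space and let $\Phi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with $\argmin\Phi\neq\emptyset$. We write $\Phi^*$ for its minimal value, $x^*$ for its minimizer of least norm, and
\[
\Phi_\lambda(x)=\min_{y\in H}\Big\{\Phi(y)+\frac1{2\lambda}\|x-y\|^2\Big\}
\]
for its Moreau envelope. This paper is about the equation
\begin{equation}\label{Syst}
\ddot x(t)+\gamma(t)\dot x(t)+\beta(t)\frac{d}{dt}\nabla\Phi_{\lambda(t)}(x(t))+b(t)\nabla\Phi_{\lambda(t)}(x(t))+\varepsilon(t)x(t)=0
\end{equation}
for $t\ge t_0>0$, where all coefficients are positive. With $\gamma(t)=\alpha/t$ and constant $\beta$ it is the system of Csetnek and Karapetyants \cite{CK}. Every convex function with a Lipschitz gradient is a Moreau envelope \cite[Theorem 18.15]{BC}, so smooth objectives of this kind are included. We ask for which coefficients the Tikhonov term does what it is designed to do, namely force $x(t)\to x^*$ for every $\Phi$ and all initial data.

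\subsection{Hessian damping and time scaling}

Su, Boyd and Cand\`es \cite{SBC} related the damping $\alpha/t$ to Nesterov's acceleration. Hessian damping was introduced in \cite{AABR} and combined with $\alpha/t$ in \cite{APR}, where it yields fast decay of the gradients. Attouch, Chbani, Fadili and Riahi \cite{ACFR} allowed both $\beta$ and $b$ to vary. Their Lyapunov analysis requires the positivity of
\begin{equation}\label{w}
w(t)=b(t)-\dot\beta(t)-\frac{\beta(t)}t .
\end{equation}
Nonsmooth objectives were treated through the Moreau envelope in \cite{AC2,AL}. Bo\c t and Karapetyants \cite{BK} added time scaling and obtained the rate $o(1/(t^2b(t)))$ together with weak convergence of the trajectories.

\subsection{Tikhonov regularization}

For the damping $\alpha/t$, the term $\varepsilon(t)x(t)$ was studied in \cite{ACR}, then with Hessian damping in \cite{BCL}, and then for nonsmooth objectives with time scaling in \cite{CK}. In \cite{CK}, one set of assumptions gives fast rates. A second, incompatible set gives
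\begin{equation}\label{liminf}
\liminf_{t\to+\infty}\|x(t)-x^*\|=0,
\end{equation}
with full convergence if the trajectory remains on one side of the sphere of radius $\|x^*\|$. The function $b$ is nondecreasing there. Remark 1 of \cite{CK} conjectures that the strong convergence result extends to powers $b$ which decay no faster than $1/t^2$. Remark 2 asks for fast rates and strong convergence in a single setting.

Rates together with full strong convergence are known for several related systems \cite{ABCR,K,L,STZ}. The closest result to our convergence theorem is due to Li, He and Xiao \cite{LHX}. For smooth objectives, $\beta=0$, $b=1$ and polynomial coefficients, they remove the condition involving the sphere. They also cover the critical choice $\gamma(t)=\alpha/t$, $\alpha>3$, $\varepsilon(t)=\varepsilon_0/t^2$. The conditions in these works are sufficient ones. To our knowledge, it has not been determined when Hessian damping prevents the selection of $x^*$, or what is selected in that case.

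\subsection{Contribution of this paper}

Define
\begin{equation}\label{defs}
\begin{aligned}
\Gamma(t)&=\int_t^{+\infty}\exp\Big(-\int_t^r\gamma\Big)dr, &\qquad m(t)&=\exp\int_{t_0}^t\frac b\beta,\\
J(t)&=1+\int_{t_0}^t\frac{m\varepsilon}{\beta}, & \eta(t)&=\frac{J(t)}{m(t)} .
\end{aligned}
\end{equation}
For $\gamma(t)=\alpha/t$ with $\alpha>1$ one has $\Gamma(t)=t/(\alpha-1)$. The function $\eta$ solves $\beta\dot\eta+b\eta=\varepsilon$ and acts as the effective regularization parameter. It would equal $\varepsilon/b$ if $\beta$ were zero, and Hessian damping makes it lag behind this value. Our answer involves four conditions.
\begin{framed}
\vspace{-1.2em}
\begin{gather}
\lim_{t\to+\infty}\frac{\varepsilon(t)}{b(t)}=0,\tag{C1}\label{C1}\\
\int_{t_0}^{+\infty}\Gamma(t)\varepsilon(t)\,dt=+\infty,\tag{C2}\label{C2}\\
\lim_{t\to+\infty}J(t)=+\infty,\tag{C3}\label{C3}\\
\eta(t)=O\Big(\frac{\varepsilon(t)}{b(t)}+\frac1{\Gamma(t)\beta(t)}\Big)\quad\text{as }t\to+\infty.\tag{C4}\label{C4}
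\end{gather}
\end{framed}
The first two are of a familiar type, and we show that both are necessary for \eqref{liminf} to hold in general. Given these two, \eqref{C4} implies \eqref{C3}, and under the standing assumptions of Section 2 there are exactly three regimes.
\begin{enumerate}
\item[(a)] \emph{Convergence.} If \eqref{C4} holds, every trajectory converges strongly to $x^*$, and
\[
\Phi_{\lambda(t)}(x(t))-\Phi^*=o\Big(\frac{\varepsilon(t)}{b(t)}+\frac1{\Gamma^2(t)b(t)}\Big).
\]
\item[(b)] \emph{Recurrence.} If \eqref{C3} holds and \eqref{C4} fails, every trajectory satisfies \eqref{liminf}. However, there is a Lipschitz convex function on $\mathbb R^2$ for which no trajectory converges.
\item[(c)] \emph{Selection of a face.} If \eqref{C3} fails, then $m(t)\nabla\Phi_{\lambda(t)}(x(t))$ has a limit $P$, which depends on the initial data. If $m$ is unbounded, the weak cluster points maximize $\langle P,\cdot\rangle$ over $\argmin\Phi$. When this set is a polytope in $\mathbb R^N$, each vertex attracts an open set of initial data. If $m$ is bounded, the trajectory need not even approach $\argmin\Phi$.
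\end{enumerate}
For the system of \cite{CK} with $b(t)=b_0t^n$, the conjecture is therefore true for $n>-1$ and false for $n<-1$. All three regimes occur at $n=-1$. Regime (a) also answers Remark 2 of \cite{CK}.

Section 2 contains the assumptions and the basic identities. Section 3 proves the convergence results, and Section 4 describes what happens when one of the conditions fails. Section 5 states the resulting characterization (Theorem \ref{Main}) and evaluates it for concrete coefficients.

\section{Preparatory results}

A \emph{Hardy field} is a field of germs at $+\infty$ of real functions which is closed under differentiation. The functions built from $t$ and constants by arithmetic operations, exponentials and logarithms form an example. We use this notion to exclude oscillating coefficients. Every scalar function that we build from the coefficients is then eventually monotone and has a limit. These facts are collected in Lemma \ref{Hardy} of the Appendix and are used throughout.

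The following assumptions are in force in the whole paper.
\begin{framed}
\noindent(A1) The functions $\gamma,\beta,b,\varepsilon,\lambda:[t_0,+\infty)\to(0,+\infty)$ are smooth, their germs belong to one Hardy field, and $\lambda$ has a limit in $(0,+\infty)$.

\smallskip
\noindent(A2) The integral defining $\Gamma$ converges.

\smallskip
\noindent(A3) The limits
\[
\mathfrak a=\lim_{t\to+\infty}\Gamma\frac d{dt}\ln(\Gamma\beta),\quad
\mathfrak b=\lim_{t\to+\infty}\Gamma\frac d{dt}\ln(\Gamma^2b),\quad
\mathfrak c=\lim_{t\to+\infty}\Gamma\frac d{dt}\ln(\Gamma^2\varepsilon)
\]
are finite, and $\mathfrak b<1+\frac32\max\{\mathfrak c,0\}$.
\end{framed}
Assumptions (A2) and (A3) ask for enough viscous damping. For $\gamma=\alpha/t$, $b=b_0t^n$, $\varepsilon=\varepsilon_0t^{-d}$ and any power $\beta$, they read
\begin{equation}\label{friction}
\alpha>1\quad\text{and}\quad\alpha>n+\tfrac32\min\{d,2\}.
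\end{equation}
All polynomial settings of \cite{CK} satisfy \eqref{friction}, and so does every choice with $\alpha\ge3$ and $n<0$. We make no claim about weaker viscous damping.

Recall that $\nabla\Phi_\lambda(x)=(x-\prox_{\lambda\Phi}(x))/\lambda$ belongs to $\partial\Phi(\prox_{\lambda\Phi}(x))$. It is $1/\lambda$-Lipschitz in $x$ and, by the resolvent identity, locally Lipschitz in $(\lambda,x)$. Moreover $\partial_\lambda\Phi_\lambda(x)=-\frac12\|\nabla\Phi_\lambda(x)\|^2$; see \cite{BC,AC2}. With $g=\nabla\Phi_{\lambda}(x)$ and $y=\dot x+\beta g$, equation \eqref{Syst} becomes
\[
\dot x=y-\beta g,\qquad \dot y=-\gamma y+(\gamma\beta+\dot\beta-b)g-\varepsilon x .
\]
By the Cauchy--Lipschitz theorem, a position and a velocity prescribed at \emph{any} time determine a unique trajectory on $[t_0,+\infty)$. The map between the data at two different times is a homeomorphism of $H\times H$. The functions $g$ and $\dot x$ are locally Lipschitz in time, and relations involving their derivatives are meant almost everywhere.

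\subsection{A change of time}

The function $\Gamma$ comes from \cite{AC}, and the passage between vanishing and constant damping is studied in \cite{ABHN}. Put $T(t)=\int_t^{+\infty}\exp(-\int_{t_0}^r\gamma)\,dr$. Then $\Gamma=-T/\dot T$ and $\dot\Gamma=\gamma\Gamma-1$, and the new time
\[
s=\int_{t_0}^t\frac1\Gamma=\ln\frac{T(t_0)}{T(t)}
\]
runs through $[0,+\infty)$. In the proofs of Sections 2--4, all functions are regarded as functions of $s$, a prime means $d/ds=\Gamma\,d/dt$, and integrals are taken in $s$. Equation \eqref{Syst} turns into
\begin{equation}\label{Normal}
x''+x'+Ag'+Bg+cx=0,\qquad A=\Gamma\beta,\quad B=\Gamma^2b,\quad c=\Gamma^2\varepsilon .
\end{equation}
The numbers $\mathfrak a,\mathfrak b,\mathfrak c$ are the limits of $A'/A$, $B'/B$, $c'/c$. We set
\begin{equation}\label{aux}
R=\frac Bc,\qquad\theta=\frac BA=\frac{m'}m,\qquad\mu=\frac mA,\qquad\rho=\frac{\mu'}\mu=\theta-\frac{A'}A .
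\end{equation}
Then $J'=\mu c=m'/R$. Conditions \eqref{C1}, \eqref{C2} and \eqref{C4} become, in this order,
\[
R\to+\infty,\qquad\int_0^{+\infty}c=+\infty,\qquad \frac J\mu=O\Big(1+\frac c\theta\Big).
\]
The factor $m$ is the one that integrates the continuous Newton method; compare \cite{AS}. Multiplying \eqref{Normal} by $\mu$ and using $\mu(Ag'+Bg)=(mg)'$, we obtain the identity on which Section 4 rests:
\begin{equation}\label{Y}
Y:=mg+\mu x'+(\mu-\mu')x\quad\text{satisfies}\quad Y'=-(J'+\mu''-\mu')\,x .
\end{equation}

\subsection{Estimates along a trajectory}

We use the notation
\[
u=x-x^*,\quad\xi=\prox_{\lambda\Phi}(x),\quad F=\Phi_\lambda(x)-\Phi^*,\quad D=\langle g,u\rangle-F,
\]
\[
\ell=\langle x^*,u\rangle,\qquad\zeta=\max\Big\{0,-\ell-\frac18\|u\|^2\Big\},\qquad\omega=\frac{|\lambda'|}\lambda .
\]
By (A1), the function $\omega$ is integrable and tends to $0$.

\begin{lemma}\label{Basic}
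Along every trajectory the following statements hold.
\begin{enumerate}
\item[(i)] $F\ge\frac\lambda2\|g\|^2$ and $D\ge\frac\lambda2\|g\|^2$.
\item[(ii)] $F'\le\langle g,x'\rangle+\omega F$, \ $D'\le\langle g',u\rangle+\omega D$, \ and \ $\langle g',x'\rangle\ge-\frac12\omega^2D$.
\item[(iii)] $0\le\zeta\le2\|x^*\|^2$. If $g\to0$, then every weak sequential cluster point of $x$ minimizes $\Phi$, and $\zeta\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $x=\xi+\lambda g$, $F=\Phi(\xi)-\Phi^*+\frac\lambda2\|g\|^2$ and $\langle g,\xi-x^*\rangle\ge\Phi(\xi)-\Phi^*\ge0$. Both bounds follow.

(ii) The first two inequalities follow from (i) and
\[
F'=\langle g,x'\rangle-\frac{\lambda'}2\|g\|^2,\qquad D'=\langle g',u\rangle+\frac{\lambda'}2\|g\|^2 .
\]
Monotonicity of $\partial\Phi$ gives $\langle g',\xi'\rangle\ge0$. Hence
\[
\langle g',x'\rangle\ge\lambda\|g'\|^2+\lambda'\langle g,g'\rangle\ge-\frac{(\lambda')^2}{4\lambda}\|g\|^2\ge-\frac{\omega^2}2D .
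\]

(iii) The bound follows from $-\ell\le\|x^*\|\|u\|$. If $g\to0$, then $x-\xi\to0$, and the claim about cluster points follows from the weak--strong closedness of the graph of $\partial\Phi$. Suppose that $\zeta(s_k)\ge\kappa>0$ with $s_k\to+\infty$. Then $\|u(s_k)\|\le8\|x^*\|$, so a subsequence of $x(s_k)$ converges weakly to some $\bar x\in\argmin\Phi$. We get $\langle x^*,\bar x-x^*\rangle\le-\kappa$. This is impossible, since $x^*$ is the projection of $0$ onto $\argmin\Phi$.
\end{proof}

The use of the projection inequality in (iii) follows \cite{LHX}; see \cite{CPS} for a first order antecedent.

\section{Strong convergence of the trajectories and fast rates}

In this section we assume \eqref{C1} and \eqref{C2}. Since $c$ is not integrable and $R$ eventually increases, $0\le\mathfrak c\le\mathfrak b$. By (A3) we can fix $q>0$ with
\[
\mathfrak b-\mathfrak c<q<1+\frac{\mathfrak c}2 .
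\]
We work with the energy
\begin{equation}\label{V}
V=\frac12\|x'\|^2+q\langle x',u\rangle+\frac{q+c}2\|u\|^2+c\ell+BF+qAD
\end{equation}
and the dissipation
\[
Q=\|x'\|^2+c\|u\|^2+BF .
\]
In \cite{BCL,CK} the Hessian term is placed inside the kinetic energy. Here it enters only through the Bregman distance $D$, a quantity also used in \cite[proof of Theorem 1.3]{APR}. As a result, no sign condition on \eqref{w} is needed.

For $\delta>0$ put
\[
\psi_0=\frac1{1+c}\exp\Big(\delta\int_0^s\frac c{1+c}\Big),\qquad\sigma=\frac{\psi_0'}{\psi_0}=\frac{\delta c-c'}{1+c}.
\]
We have $\delta\psi_0c=((1+c)\psi_0)'$, and $c/(1+c)$ is not integrable by \eqref{C2}. Therefore
\begin{equation}\label{psi0}
\int_0^s\psi_0c\to+\infty,\qquad 1+\int_0^s\psi_0c=O\big((1+c)\psi_0\big).
\end{equation}
Exactly one of the following two cases occurs, and we define a weight $\psi$ accordingly.
\begin{center}
\begin{tabular}{lll}
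Case I: & $\sigma\le\rho$ for all large $s$; & then $\psi=\psi_0$.\\
Case II: & $\rho<\sigma$ for all large $s$; & then $\psi=\mu$.
\end{tabular}
\end{center}
Finally, let
\[
I=1+\int_0^s\psi c,\qquad h=\frac I\psi .
\]
In Case II we have $I=J$. Since $\sigma$ is bounded and $\rho\ge-A'/A$, the function $\psi'/\psi$, which eventually equals $\min\{\sigma,\rho\}$, is bounded. Hence $(\psi c)'\le CI'$ for large $s$, and so
\begin{equation}\label{psic}
\psi c=O(I).
\end{equation}

\begin{lemma}\label{Energy}
There are $\delta>0$, $s_1\ge0$ and $C>0$, depending only on the coefficients, such that every trajectory satisfies, for $s_1\le S\le s$,
\begin{equation}\label{E}
\big[\psi\,(Q+\|u\|^2+AD)\big](s)+\int_S^s\psi Q\ \le\ C\Big(\psi(S)|V(S)|+(\psi c\zeta)(s)+\int_S^s\psi c\zeta\Big).
\end{equation}
\end{lemma}

\begin{proof}
Take the inner product of \eqref{Normal} with $x'+qu$. Using $\langle g,u\rangle=F+D$, $\langle x,u\rangle=\|u\|^2+\ell$ and Lemma \ref{Basic}(ii), we find, as soon as $\omega\le2q$,
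\begin{align*}
V'\le{}&-(1-q)\|x'\|^2-\Big(qc-\frac{c'}2\Big)\|u\|^2-(qc-c')\ell\\
&-\Big(q-\frac{B'}B-\omega\Big)BF-q(\rho-2\omega)AD .
\end{align*}
Consequently,
\[
V'+\sigma V\le-a_1\|x'\|^2+a_2\sqrt c\,\langle x',u\rangle-a_3c\|u\|^2-a_4c\ell-a_5BF-q(\rho-\sigma-2\omega)AD,
\]
where
\begin{gather*}
a_1=1-q-\frac\sigma2,\qquad a_2=\frac{q\sigma}{\sqrt c},\qquad a_3=q-\frac12\Big(\sigma+\frac{c'}c\Big)-\frac{q\sigma}{2c},\\
a_4=q-\sigma-\frac{c'}c,\qquad a_5=q-\frac{B'}B-\sigma-\omega .
\end{gather*}
If $\mathfrak c>0$, then $c\to+\infty$ and $\sigma\to\delta-\mathfrak c$. If $\mathfrak c=0$, then eventually $0\le\sigma\le2\delta c/(1+c)$. In both cases $|\sigma+\mathfrak c|$, $|\sigma|/c$ and $|\sigma|/\sqrt c$ are eventually at most $2\delta$. Thus for large $s$ the vector $(a_1,\dots,a_5)$ lies within a fixed multiple of $\delta$ of
\[
\Big(1-q+\frac{\mathfrak c}2,\ 0,\ q,\ q,\ q-\mathfrak b+\mathfrak c\Big).
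\]
All entries except the second are positive. Since $-\ell\le\zeta+\frac18\|u\|^2$, a sufficiently small $\delta$ gives, for large $s$,
\begin{equation}\label{diss}
V'+\sigma V\le-\delta Q-q(\rho-\sigma-2\omega)AD+2qc\zeta .
\end{equation}

The same bound on $\ell$ yields
\[
V\ge\frac12\|x'\|^2+q\langle x',u\rangle+\Big(\frac q2+\frac{3c}8\Big)\|u\|^2+BF+qAD-c\zeta .
\]
Either $\mathfrak c=0$ and $0<q<1$, or $c\to+\infty$. In both cases, if $\delta$ is small enough, then for large $s$
\begin{equation}\label{low}
V\ge\delta(Q+\|u\|^2)+qAD-c\zeta .
\end{equation}

Fix such a $\delta$. Let $\tilde\psi=\psi\exp(-2\int_0^s\omega)$, which is comparable to $\psi$, and let $\tilde\sigma=\tilde\psi'/\tilde\psi$. For large $s$ we have $\tilde\sigma=\min\{\sigma,\rho\}-2\omega$, so $\sigma-\tilde\sigma$ is nonnegative and bounded. Subtract $(\sigma-\tilde\sigma)V$ from both sides of \eqref{diss} and use $V\ge qAD-c\zeta$. This gives
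\[
V'+\tilde\sigma V\le-\delta Q-q(\rho-\tilde\sigma-2\omega)AD+Cc\zeta\le-\delta Q+Cc\zeta .
\]
Multiply by $\tilde\psi$, integrate over $[S,s]$ and apply \eqref{low}. All constants and all lower bounds on $s$ used above depend only on the coefficients.
\end{proof}

From now on $\delta$ is as in Lemma \ref{Energy}.

\begin{theorem}\label{Th_liminf}
Assume \eqref{C1}, \eqref{C2} and \eqref{C3}. Then every trajectory of \eqref{Syst} satisfies
\[
\lim_{t\to+\infty}\Phi_{\lambda(t)}(x(t))=\Phi^*\quad\text{and}\quad\liminf_{t\to+\infty}\|x(t)-x^*\|=0 .
\]
Moreover, $I\to+\infty$, $\zeta\to0$, and
\begin{equation}\label{small}
Q+\|u\|^2+AD=o(h),\qquad\int_0^s\psi Q=o(I).
\end{equation}
\end{theorem}

\begin{proof}
We have $I\to+\infty$, by \eqref{psi0} in Case I and by \eqref{C3} in Case II. Since $\zeta$ is bounded, \eqref{psic} and \eqref{E} give $AD=O(h)$ and $\int_0^s\psi Q=O(I)$. The function $c/h=I'/I$ is not integrable, whereas $\omega$ is. By Lemma \ref{Hardy}(iii),
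\begin{equation}\label{omega}
\omega h=o(c),\qquad\text{and hence}\qquad\omega AD=o(c).
\end{equation}
Consider
\[
U=F+\frac{\|x'\|^2+c\|x\|^2}{2B}.
\]
Equation \eqref{Normal} and Lemma \ref{Basic}(ii) give, for large $s$,
\[
U'\le-\Big(1+\frac{B'}{2B}\Big)\frac{\|x'\|^2}B+\Big(\frac1{2R}\Big)'\|x\|^2+\omega F+\frac{\omega^2AD}{2B}\le\omega(U+1).
\]
Here we used $\mathfrak b\ge0$, the fact that $R$ eventually increases to $+\infty$, and \eqref{omega}. As $\omega$ is integrable, $U$ has a finite limit. From $BU\le Q+c\|x^*\|^2$ we obtain
\[
\int_0^s\psi BU=O(I)=o\Big(\int_0^s\psi B\Big),
\]
where the last step uses $B/c\to+\infty$ and $I\to+\infty$. The limit of $U$ is therefore zero.

It follows that $F\to0$, and Lemma \ref{Basic} gives $g\to0$ and $\zeta\to0$. For fixed $S$, the right hand side of \eqref{E} is now $o(I)$, which proves \eqref{small}. In particular $\int_0^sI'\|u\|^2=o(I)$, so $\liminf\|u\|=0$.
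\end{proof}

\begin{theorem}\label{Th_strong}
Assume \eqref{C1}, \eqref{C2} and \eqref{C4}. Then \eqref{C3} holds, every trajectory of \eqref{Syst} converges strongly to $x^*$, and, as $t\to+\infty$,
\begin{equation}\label{rates}
\Phi_{\lambda(t)}(x(t))-\Phi^*=o\Big(\frac{\varepsilon(t)}{b(t)}+\frac1{\Gamma^2(t)b(t)}\Big),\qquad
\|\dot x(t)\|^2=o\Big(\varepsilon(t)+\frac1{\Gamma^2(t)}\Big).
\end{equation}
The first estimate also holds for the three quantities
\[
\Phi(\prox_{\lambda(t)\Phi}(x(t)))-\Phi^*,\qquad\|\prox_{\lambda(t)\Phi}(x(t))-x(t)\|^2,\qquad\|\nabla\Phi_{\lambda(t)}(x(t))\|^2 .
\]
\end{theorem}

\begin{proof}
(\emph{i}) Suppose that $J$ is bounded. Then $\mu c$ is integrable and $c$ is not, so $\mu\to0$. Condition \eqref{C4} gives $1\le J\le C(m/R+\mu)$, whence $R=O(m)$. Thus $m'/m=O(m'/R)=O(J')$. It follows that $m$ is bounded, and then so is $R$. This contradicts \eqref{C1}. Hence \eqref{C3} holds, and Theorem \ref{Th_liminf} applies.

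The last three quantities in the statement are $O(F)$. It therefore remains to prove
\begin{equation}\label{goal}
u\to0\quad\text{and}\quad\|x'\|^2+BF=o(1+c).
\end{equation}

(\emph{ii}) If $h=O(1+c)$, then \eqref{goal} follows at once from \eqref{small}. This covers Case I, by \eqref{psi0}. In Case II, condition \eqref{C4} says that $h=O(1+c/\theta)$, so we are also done if $c/\theta$ is bounded.

(\emph{iii}) In the remaining case $c/\theta\to+\infty$, and so $h\theta=O(c)$. We claim that $R'/R\le2\theta$ for large $s$. Otherwise the opposite inequality holds eventually. Then $m^2=O(R)$, and $J'=m'/R=O(m'/m^2)$ is integrable, contrary to \eqref{C3}.

Consider
\[
W=\frac1c\Big(\frac12\|x'\|^2+BF\Big)+\frac12\|u\|^2+\ell .
\]
The last two terms add up to $\frac12(\|x\|^2-\|x^*\|^2)$. By \eqref{Normal} and Lemma \ref{Basic}(ii),
\[
W'\le-\Big(1+\frac{c'}{2c}\Big)\frac{\|x'\|^2}c+\Big(\frac{R'}R+\omega\Big)\frac{BF}c+\frac{\omega^2AD}{2c}.
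\]
The claim, the bound $h\theta=O(c)$ and \eqref{omega} now give $hW'\le C\,BF+o(c)$. Therefore
\[
(IW)'=\psi(cW+hW')\le C\psi Q+\|x^*\|\,\psi c\|u\|+o(\psi c).
\]
By \eqref{small} and the Cauchy--Schwarz inequality, the integral of the right hand side up to time $s$ is $o(I)$. Thus $\limsup W\le0$. On the other hand,
\[
W+\zeta\ge\frac1c\Big(\frac12\|x'\|^2+BF\Big)+\frac38\|u\|^2,
\]
and $\zeta\to0$. This proves \eqref{goal}.
\end{proof}

\section{Failure of convergence to the minimal norm solution}

\subsection{The first two conditions}

\begin{lemma}\label{Nec}
If \eqref{C1} or \eqref{C2} fails, there are an objective on $\mathbb R$ and a trajectory which violates \eqref{liminf}.
\end{lemma}

\begin{proof}
Suppose that \eqref{C2} fails. Take $\Phi=0$, so that $x^*=0$, and choose $S$ with $\int_S^{+\infty}c\le\frac14$. The trajectory with $x(S)=1$ and $x'(S)=0$ satisfies
\[
x(s)=1-\int_S^s(1-e^{r-s})c(r)x(r)\,dr .
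\]
On $[S,+\infty)$ this gives first $|x|\le\frac43$ and then $x\ge\frac23$.

Suppose next that \eqref{C2} holds and \eqref{C1} fails. Then $\mathfrak c\ge0$ and $R$ has a finite limit, so $|R'|$ is integrable. Let $z$ solve $z''+z'+c(z-R)=0$. The function $Z=(z')^2/c+(z-R)^2$ satisfies
\[
Z'=-\Big(2+\frac{c'}c\Big)\frac{(z')^2}c-2R'(z-R)\le|R'|(1+Z)
\]
for large $s$. Hence $z$ is bounded. Choose $\kappa>0$ with $\kappa|z|\le\frac12$ and $\kappa\lambda\le\frac12$ at all times, and let $\Phi(x)=\kappa\max\{1-x,0\}$. Then $x^*=1$, and $\nabla\Phi_\lambda=-\kappa$ on $(-\infty,\frac12]$. So $x=\kappa z$ solves \eqref{Normal} and stays at distance at least $\frac12$ from $x^*$.
\end{proof}

\subsection{Recurrence without convergence}

When \eqref{C3} holds and \eqref{C4} fails, identity \eqref{Y} almost freezes the direction of the gradient during the time in which its length is halved. We construct an objective whose subgradients near $x^*$ turn more than this allows.

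\begin{theorem}\label{Th_osc}
Assume that \eqref{C1}, \eqref{C2} and \eqref{C3} hold and that \eqref{C4} fails. There is a convex Lipschitz function $\Phi:\mathbb R^2\to\mathbb R$ such that every trajectory of \eqref{Syst} satisfies
\[
\liminf_{t\to+\infty}\|x(t)-x^*\|=0\quad\text{and}\quad\limsup_{t\to+\infty}\|x(t)-x^*\|\ge1 .
\]
\end{theorem}

\begin{proof}
(\emph{i}) \emph{The coefficients.} Put $\bar h=J/\mu$. Since \eqref{C4} fails, $\bar h/(1+c/\theta)\to+\infty$. Thus
\begin{equation}\label{slow}
\bar h\to+\infty,\qquad\frac{J'}J=\frac c{\bar h}=o(\theta).
\end{equation}
The function $\bar h$ eventually increases, so $\theta-A'/A=\rho\le c/\bar h=o(\theta)$. Hence $\theta$ and $\rho$ are bounded, and $c/\bar h\to0$. It follows that $\bar h/(1+c)$ tends to $+\infty$ and eventually increases. This gives, for large $s$,
\[
\rho\le\frac c{\bar h}-\frac{c'}{1+c}<\sigma .
\]
We are therefore in Case II, with $\psi=\mu$, $I=J$ and $h=\bar h$.

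By \eqref{slow} and \eqref{C3}, the function $\theta$ is not integrable, and $\eta'/\eta=J'/J-\theta\sim-\theta$. So $\eta$ eventually decreases strictly to $0$. For large $S$ define $S^+>S$ by $\eta(S^+)=\eta(S)/2$. Since $J'/J=o(|\eta'|/\eta)$, we have
\[
\nu(S):=\frac{J(S^+)}{J(S)}-1+h(S)^{-1/2}\to0\quad\text{as }S\to+\infty .
\]
The function $\nu$ does not depend on $\Phi$.

(\emph{ii}) \emph{The gradient along a bounded trajectory.} Let $\Phi$ be any objective and let $x$ be a bounded trajectory. The constants in this step may depend on both. By \eqref{small} we have $\|x'\|=O(h^{1/2})$, and $|\mu'|\le C\mu$ because $\rho$ is bounded. The definition of $Y$ gives
\begin{equation}\label{gY}
\frac g\eta=\frac{mg}J=\frac YJ+O(h^{-1/2}).
\end{equation}
The function $\mu''-\mu'$ has eventually constant sign. Hence $\int_S^s|\mu''-\mu'|\le C(\mu(S)+\mu(s))$ for large $S\le s$, and \eqref{Y} yields
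\begin{equation}\label{Yint}
Y(s)-Y(S)=-\int_S^sJ'x+O\big(\mu(S)+\mu(s)\big).
\end{equation}
By \eqref{small} and the Cauchy--Schwarz inequality, $\int_0^sJ'\|u\|=o(J)$. Keeping $S$ fixed in \eqref{Yint} and using $\mu/J=1/h\to0$, we get $Y/J\to-x^*$. Taking $s=S^+$ instead, we get
\[
\Big\|\frac YJ(S^+)-\frac YJ(S)\Big\|\le\frac{\|Y(S^+)-Y(S)\|}{J(S^+)}+\frac{\|Y(S)\|}{J(S)}\Big(1-\frac{J(S)}{J(S^+)}\Big)\le C\nu(S).
\]
Together with \eqref{gY}, this proves
\begin{equation}\label{rigid}
\frac g\eta\to-x^*\qquad\text{and}\qquad\Big\|\frac g\eta(S^+)-\frac g\eta(S)\Big\|=O(\nu(S)).
\end{equation}

(\emph{iii}) \emph{The objective.} Choose $S_j\to+\infty$ with $S_{j+1}>S_j^+$ and $\nu(S_j)\le8^{-j}$ for $j\ge1$. Put
\[
r_{2j-1}=\eta(S_j),\qquad r_{2j}=\eta(S_j^+)=\frac{r_{2j-1}}2 .
\]
The sequence $(r_i)$ decreases strictly to $0$. Let $k_i=2^{-i-2}$ for odd $i$ and $k_i=0$ for even $i$. Define
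\[
L_i(x)=x_1+1+k_ix_2-2^{-i},\qquad\Phi(x)=\sum_{i\ge1}(r_i-r_{i+1})\max\{L_i(x),0\}.
\]
This function is nonnegative, convex and Lipschitz. Its zero set contains $(-1,0)$. Letting $i\to\infty$ through even values shows that the zero set lies in $\{x_1\le-1\}$. Hence $x^*=(-1,0)$.

Every subgradient of $\Phi$ at a point $z$ has the form
\[
\sum_{i\ge1}(r_i-r_{i+1})\chi_i\,(1,k_i),
\]
where $\chi_i\in[0,1]$, $\chi_i=0$ if $L_i(z)<0$, and $\chi_i=1$ if $L_i(z)>0$. To see this, apply the sum rule to the first $N$ terms and the remainder, whose Lipschitz constant is at most $2r_{N+1}$. Then let $N\to\infty$ along a diagonal subsequence.

If $|z_2|\le1$, then $L_{i+1}(z)-L_i(z)\ge2^{-i-2}>0$. In this case $\chi_i>0$ forces $\chi_l=1$ for all $l>i$. Consequently,
\begin{equation}\label{graph}
|z_2|\le1\ \text{ and }\ (v_1,v_2)\in\partial\Phi(z)\quad\Longrightarrow\quad v_2=K(v_1),
\end{equation}
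where $K:[0,r_1]\to\mathbb R$ is the continuous function with $K(0)=0$ and slope $k_i$ on $[r_{i+1},r_i]$.

(\emph{iv}) \emph{Conclusion.} The lower limit is zero by Theorem \ref{Th_liminf}. Suppose that some trajectory has $\limsup\|x-x^*\|<1$. It is bounded, so \eqref{rigid} holds. In particular $g\to0$ and $g_1/\eta\to1$. Thus $|\xi_2|\le1$ for large $s$, and \eqref{graph} gives $g_2=K(g_1)$.

Let $i=2j-1$. At time $S_j$ we have $g_1=r_i(1+o(1))$. The function $K$ is nondecreasing and has slope $k_i$ on $[r_i/2,r_i]$, so
\[
\frac{g_2}\eta(S_j)\ge k_i\Big(\frac12-o(1)\Big).
\]
At time $S_j^+$ we have $g_1=r_{i+1}(1+o(1))$. The slopes of $K$ on $[0,r_{i+1}]$ are at most $k_i/4$, so
\[
\frac{g_2}\eta(S_j^+)\le k_i\Big(\frac14+o(1)\Big).
\]
For large $j$ these two values differ by at least $k_i/5=4^{-j}/10$. By \eqref{rigid} they differ by $O(8^{-j})$, a contradiction.
\end{proof}

\subsection{Selection of an exposed face}

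\begin{theorem}\label{Th_face}
Assume that \eqref{C1} and \eqref{C2} hold and that \eqref{C3} fails. Along every trajectory of \eqref{Syst} the strong limit
\[
P=\lim_{t\to+\infty}m(t)\nabla\Phi_{\lambda(t)}(x(t))
\]
exists, and the following statements hold.
\begin{enumerate}
\item[(i)] If $m$ is unbounded, every weak sequential cluster point of $x$ belongs to $\argmin\Phi$ and maximizes $\langle P,\cdot\rangle$ over this set.
\item[(ii)] If $m$ is bounded and $P\ne0$, then $\liminf_{t\to+\infty}\dist(x(t),\argmin\Phi)>0$.
\item[(iii)] If $\Phi$ has bounded sublevel sets, there is $a>0$ with the following property. For every nonempty open subset $\mathcal O$ of the ball $\{\|v\|<a\}$, the set of initial data for which $P\in\mathcal O$ has nonempty interior.
\item[(iv)] If $m$ is unbounded and $\argmin\Phi$ is a polytope in $H=\mathbb R^N$, then for each vertex there is a nonempty open set of initial data whose trajectories converge to that vertex.
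\end{enumerate}
\end{theorem}

\begin{proof}
Since $\mu c$ is integrable and $c$ is not, $\mu\to0$. Thus $-A'/A\le\rho\le0$ for large $s$, and $\rho$ and $\theta$ are bounded. In Case I we would have $\psi_0=O(\mu)$, and \eqref{psi0} would imply \eqref{C3}. So we are in Case II. Both $I=J$ and, by \eqref{psic}, $\mu c$ are bounded.

For $S\ge s_1$ put $M=1+\mu(S)|V(S)|$. Lemma \ref{Energy} and the bound $\zeta\le2\|x^*\|^2$ give
\[
\mu(s)\big(\|x(s)\|^2+\|x'(s)\|^2\big)+\int_S^{+\infty}\mu c\|x\|^2\le CM\qquad\text{for }s\ge S .
\]
Here and below $C$ is independent of $S$ and of the trajectory. It follows that $\|Y-mg\|\le C\sqrt{M\mu}$ on $[S,+\infty)$. Moreover,
\[
\frac{|\mu''-\mu'|}{\sqrt\mu}=\sqrt\mu\,|\rho'+\rho^2-\rho|\le C\big(|\rho'|+|(\sqrt\mu)'|\big).
\]
The right hand side is integrable, because $\rho$ and $\sqrt\mu$ have finite limits. By \eqref{Y} and the Cauchy--Schwarz inequality,
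\[
\int_S^{+\infty}\|Y'\|\le C\sqrt M\bigg[\Big(\int_S^{+\infty}\mu c\Big)^{1/2}+\int_S^{+\infty}\frac{|\mu''-\mu'|}{\sqrt\mu}\bigg].
\]
Hence $Y$ and $mg$ converge to the same limit $P$, and
\begin{equation}\label{tail}
\|P-m(S)g(S)\|\le\sqrt M\,\tau(S),
\end{equation}
where $\tau(S)\to0$ and $\tau$ does not depend on the trajectory.

(i) Here $g\to0$, so cluster points are minimizers by Lemma \ref{Basic}(iii). For $z\in\argmin\Phi$, monotonicity of $\nabla\Phi_\lambda$ gives $\langle mg,x-z\rangle\ge0$. If $x(s_k)\rightharpoonup\bar x$ with $s_k\to+\infty$, we obtain $\langle P,\bar x-z\rangle\ge0$.

(ii) Here $g$ has a nonzero limit, and $\lambda\|g\|\le\dist(x,\argmin\Phi)$.

(iii) A convex function with bounded sublevel sets and a minimizer satisfies $\Phi\ge2a\|\cdot\|-C$ for some $a>0$. Since $\lambda$ is bounded, the same holds for all $\Phi_{\lambda(S)}$ with a larger $C$. Let $P_0\in\mathcal O$. As $m\ge1$, the function $\Phi_{\lambda(S)}-\langle P_0/m(S),\cdot\rangle$ has a minimizer $x_S$, and these minimizers are bounded uniformly in $S$.

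Prescribe $x(S)=x_S$ and $x'(S)=0$. Then $m(S)g(S)=P_0$, and at time $S$
\[
\mu|V|\le C(\mu+\mu c)+(\theta+q)\,m(F+D)=C(\mu+\mu c)+(\theta+q)\langle P_0,x_S-x^*\rangle .
\]
So $M$ is bounded uniformly in $S$. Choose $S$ so large that the closed ball of radius $\sqrt M\tau(S)$ around $P_0$ lies at positive distance from the complement of $\mathcal O$. Both $M$ and $g(S)$ depend continuously on $(x(S),x'(S))$. By \eqref{tail}, we have $P\in\mathcal O$ for all data in a neighbourhood of $(x_S,0)$. This neighbourhood corresponds to an open set of data at $t_0$.

(iv) In finite dimension, boundedness of $\argmin\Phi$ implies that the sublevel sets are bounded. Every trajectory is then bounded, since $g\to0$ and
\[
2a\|\xi\|-C\le\Phi(\xi)\le\Phi^*+\|g\|\,\|\xi-x^*\| .
\]
Apply (iii) to an open set $\mathcal O$ inside the interior of the normal cone at the given vertex. For $P\in\mathcal O$, this vertex is the only maximizer of $\langle P,\cdot\rangle$ over $\argmin\Phi$. The claim follows from (i).
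\end{proof}

\section{Analysis of the conditions}

We can now state the characterization.

\begin{theorem}\label{Main}
Let the coefficients of \eqref{Syst} satisfy (A1)--(A3).
\begin{enumerate}
\item[(i)] The property $\liminf_{t\to+\infty}\|x(t)-x^*\|=0$ holds for every $H$, every $\Phi$ and every trajectory if and only if \eqref{C1}, \eqref{C2} and \eqref{C3} hold.
\item[(ii)] The property $\lim_{t\to+\infty}\|x(t)-x^*\|=0$ holds for every $H$, every $\Phi$ and every trajectory if and only if \eqref{C1}, \eqref{C2} and \eqref{C4} hold. In that case the rates \eqref{rates} are valid.
\end{enumerate}
Both equivalences remain true if only Lipschitz objectives in dimension at most two are admitted.
\end{theorem}

\begin{proof}
Sufficiency is given by Theorems \ref{Th_liminf} and \ref{Th_strong}. Lemma \ref{Nec} shows that \eqref{C1} and \eqref{C2} are necessary in both statements. Suppose that they hold and that \eqref{C3} fails. Take $\Phi=\dist(\cdot,[-1,1])$ on $\mathbb R$, which is the test function of \cite[Section 6.2]{CK}. By Theorem \ref{Th_face}(iii), some trajectory has $P\ne0$. Along it $g\ne0$, and hence $|x|>1$, for all large times, while $x^*=0$. So \eqref{C3} is necessary in both statements. Finally, Theorem \ref{Th_osc} shows that \eqref{C4} is necessary in (ii).
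\end{proof}

\subsection{Polynomial coefficients}

\begin{corollary}\label{Poly}
Let $\lambda$ be as in (A1), and let
\[
\gamma(t)=\frac\alpha{t^p},\qquad\beta(t)=\beta_0t^k,\qquad b(t)=b_0t^n,\qquad\varepsilon(t)=\frac{\varepsilon_0}{t^d},
\]
where $\alpha,\beta_0,b_0,\varepsilon_0>0$, $0\le p\le1$ and $k,n,d\in\mathbb R$. If $p=1$, assume \eqref{friction}. Then \eqref{C1} and \eqref{C2} hold if and only if $-n<d\le1+p$. In this range the regimes of Section 1.3 are as follows.
\begin{center}
\begin{tabular}{l|l}
parameters & regime\\ \hline
$n>k-1$ & (a) convergence\\
$n=k-1$ and $b_0>(n+d)\beta_0$ & (a) convergence\\
$n=k-1$ and $b_0=(n+d)\beta_0$ & (b) recurrence\\
$n=k-1$ and $b_0<(n+d)\beta_0$ & (c) with $m$ unbounded\\
$n<k-1$ & (c) with $m$ bounded
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
If $p<1$, l'H\^opital's rule gives $\Gamma\sim t^p/\alpha$. Then $\dot\Gamma=\gamma\Gamma-1\to0$ and $\Gamma/t\to0$, so $\mathfrak a=\mathfrak b=\mathfrak c=0$. If $p=1$, then $(\mathfrak a,\mathfrak b,\mathfrak c)=(k+1,n+2,2-d)/(\alpha-1)$. Thus (A2) and (A3) hold. In all cases $\Gamma\asymp t^p$, which gives the claim about \eqref{C1} and \eqref{C2}.

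If $n>k-1$, then $m$ grows faster than any power, and l'H\^opital's rule gives $\eta\sim\varepsilon/b$. If $n<k-1$, then $m$ is bounded and $\varepsilon/\beta=o(b/\beta)$ is integrable, so $J$ is bounded.

Let $n=k-1$ and put $\kappa=b_0/\beta_0$. Then $m\asymp t^\kappa$ and $\dot J\asymp t^{\kappa-(n+d)-1}$. Since $d\le1+p$, the right hand side of \eqref{C4} has order $t^{-(n+d)}$. For $\kappa>n+d$ we get $\eta\asymp t^{-(n+d)}$. For $\kappa=n+d$ we get $J\asymp\ln t$ and $\eta\asymp t^{-(n+d)}\ln t$. For $\kappa<n+d$ the function $J$ is bounded.
\end{proof}

\begin{remark}
Let $p=1$, $d=2$ and $-2<n<\alpha-3$. Then regimes (a), (b) and (c) occur exactly when the function $w$ in \eqref{w} is eventually positive, identically zero and eventually negative, respectively. For these coefficients, the sign condition of \cite{ACFR} is thus the exact boundary for the selection of $x^*$.
\end{remark}

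\subsection{The questions of Csetnek and Karapetyants}

Take $p=1$ and $k=0$ in Corollary \ref{Poly}, so that $\beta$ is constant.

\emph{Decaying time scaling.} Let $\alpha\ge3$ and $n<0$, so that \eqref{friction} holds automatically. Strong convergence to $x^*$ is guaranteed for all objectives and all trajectories if and only if
\[
\big(n>-1\ \text{ and }\ -n<d\le2\big)\quad\text{or}\quad\big(n=-1,\ \ 1<d\le2\ \text{ and }\ b_0>(d-1)\beta\big).
\]
For $-2\le n<-1$, no choice of $d$, $\varepsilon_0$ and $b_0$ guarantees even \eqref{liminf}. The conjecture in \cite[Remark 1]{CK} is therefore correct down to the order $1/t$, where the constants decide, and false below it.

\emph{Fast rates together with strong convergence.} Let $-1<n<\alpha-3$ and $\varepsilon(t)=\varepsilon_0/t^2$, with any $\varepsilon_0>0$ and any $\beta>0$. By Theorem \ref{Th_strong},
\[
x(t)\to x^*,\qquad\Phi_{\lambda(t)}(x(t))-\Phi^*=o\Big(\frac1{t^2b(t)}\Big),\qquad\|\dot x(t)\|=o\Big(\frac1t\Big).
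\]
This is the single setting asked for in \cite[Remark 2]{CK}. In addition, the polynomial settings of \cite[Sections 5.2 and 5.3]{CK} all lie in regime (a). For $\lambda$ as in (A1), the condition involving the sphere can be dropped there.

\begin{remark}
The Hessian damping alone is responsible for the failure of the conjecture. If $\beta\equiv0$, then $A=0$ and all terms containing $D$ disappear. Section 3 then applies with $\psi=\psi_0$ and shows that \eqref{C1} and \eqref{C2} suffice for strong convergence. For example, let $\gamma(t)=3/t$, $b(t)=t^{-3/2}$ and $\varepsilon(t)=t^{-2}$. With $\beta=0$ every trajectory converges to $x^*$. With any constant $\beta>0$, Theorem \ref{Th_face} provides trajectories which stay away from $\argmin\Phi$.
\end{remark}

\subsection{A logarithmic example}

Convergence does not depend monotonically on the strength of the regularization. Let $t_0>1$, let $\gamma(t)=\alpha/t$ with $\alpha>2$, let $\beta$ be constant, and take
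\[
b(t)=\frac\beta t\Big(1+\frac1{\ln t}\Big).
\]
Then $w>0$ and $m\asymp t\ln t$. The three choices of $\varepsilon$ below satisfy (A3) and \eqref{C1}--\eqref{C3}.
\begin{center}
\begin{tabular}{c|c|c|l}
$\varepsilon(t)$ & order of $\eta$ & order of the bound in \eqref{C4} & regime\\ \hline
$t^{-3/2}$ & $t^{-1/2}$ & $t^{-1/2}$ & (a) convergence\\
$t^{-2}$ & $t^{-1}\ln t$ & $t^{-1}$ & (b) recurrence\\
$t^{-2}/\ln t$ & $t^{-1}$ & $t^{-1}$ & (a) convergence
\end{tabular}
\end{center}
The strongest and the weakest of these regularizations both force convergence to $x^*$. For the intermediate one, there is an objective on the plane with no convergent trajectory.

\section{Appendix}

We use the following classical fact; see \cite[Chapter V, Appendix]{Bou} and \cite{R}. Every Hardy field is contained in a Hardy field which contains the real constants and all primitives and exponentials of its elements. Fix such a field $\mathcal H$ containing the coefficients of \eqref{Syst}. It contains the functions in \eqref{defs} and \eqref{aux}, as well as $\omega$, $\psi$, $I$, $h$ and $\sqrt\mu$. It is closed under $f\mapsto f'=\Gamma\dot f$.

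\begin{lemma}\label{Hardy}
Let $f,\tilde f\in\mathcal H$, regarded as functions of $s$. Integrability refers to a neighbourhood of $+\infty$.
\begin{enumerate}
\item[(i)] The function $f$ is eventually positive, eventually negative or eventually zero. It is eventually monotone and has a limit in $[-\infty,+\infty]$.
\item[(ii)] If the limit of $f$ is finite, then $|f'|$ is integrable and $f'\to0$.
\item[(iii)] If $f\ge0$ is integrable and $\tilde f>0$ is not, then $f=o(\tilde f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero germ in a field is invertible, so it eventually has no zeros and keeps its sign. Applying this to $f$ and $f'$ proves (i). In (ii), the function $f'$ has eventually constant sign, so $|f'|$ is integrable. Its limit exists by (i) and must be zero. In (iii), the quotient $f/\tilde f$ has a limit, which cannot be positive.
\end{proof}

\end{document}
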